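# Sequential Search with Log-Concave Additive Attributes in Few Rounds

Claude

*Autonomous unpublished manuscript*

In the sequential multi-attribute search problem of Lim, Bearden, and Smith, a decision maker (DM) may stop examining an option after any attribute. We ask how many of these decision points she needs. We assume that an option's value is the sum of independent attributes with log-concave densities, and that the $N$ options and the status quo have the same expected value. Policies are compared by their gain over that value, with no increase in expected inspection cost. If each option's attributes must be bought in at most $\kappa\ln\ln N$ batches, then the worst-case fraction of the gain that can be retained tends to $\kappa\ln(2-e^{-1/\kappa})$ as $N\to\infty$. The worst case is over the number of attributes, their distributions and costs, and the number of selections. For every $N\ge3$, a fraction $1-\varepsilon$ can be retained with $O(\varepsilon^{-1}\ln\ln N+\varepsilon^{-2})$ batches. Without additivity, a nearly logarithmic number of batches can be necessary.

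*Key words:* sequential search; multi-attribute options; multistage screening; log-concavity

## 1. Introduction

This paper concerns a DM who examines options one at a time, pays to learn their attributes, and has few occasions on which to review what she has learned. Consider a firm filling a position. Hundreds of facts about an applicant could be collected, some from a résumé and others only through a costly trial assignment. Ideally the firm would reconsider the applicant after each fact. In practice it holds a few rounds, collects a batch of facts in each, and makes decisions between rounds. It thereby pays for some information about applicants it would already have dismissed. How many rounds does it need?

Search within and across options was studied by MacQueen (1964) and Lippman and McCardle (1991). Lim et al. (2006) introduced the Sequential Multi-Attribute Option Search Problem (SMOSP), in which attributes are bought in a predefined order. They proved that a policy with two thresholds after each attribute is optimal for the value functions they call expectation-monotonic, which include sums. Bearden and Connolly (2007) studied a variant in which attributes are compared with cutoffs. Klabjan et al. (2014) asked which attributes to inspect, and Chawla et al. (2024) bounded the cost of committing to an inspection protocol for additive options. These papers do not ask how many decision points are needed. Dughmi et al. (2026) study batching, but their batches consist of options.

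Selection in a given number of stages is a classical subject in breeding and personnel testing (Cochran 1951, Cronbach and Gleser 1965). In statistics, Lorden (1983) and Bartroff (2007) determine how few stages suffice for testing hypotheses from identically distributed observations. Closest in form to our answer is the result of Perchet et al. (2016) that $O(\log\log T)$ batches attain the minimax regret in a two-armed bandit problem of horizon $T$. We borrow the idea of a doubly exponential grid from that literature. Our setting differs in that the observations may have arbitrarily different scales and prices, and their number is unrestricted.

An elementary way to form batches is to end one whenever the probability that an option is still under examination has fallen by a fixed factor. For a policy that keeps one option in $N$, this uses on the order of $\ln N$ rounds. We show that for log-concave additive attributes the correct order is $\ln\ln N$, and we find the exact limiting trade-off between rounds and gain. The proofs use three established tools: the entropy inequality of Donsker and Varadhan (1975), the transport interpolation of Knothe (1957) and McCann (1997), and the shifting technique of Hochbaum and Maass (1985).

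Section 2 states the problem and the results. Section 3 constructs few-round policies for a single option, and Section 4 presents a hiring problem showing that the trade-off cannot be improved. Section 5 concludes, and the Appendix contains the remaining proofs.

## 2. Batched Search and Its Properties

We describe the model in Section 2.1 and state the guarantees in Section 2.2.

### 2.1. Problem Statement

The DM meets options $n=1,\dots,N$ in order, cannot recall a rejected option, and may select at most $H$ options. Option $n$ has value $\sum_{k=1}^K X_{n,k}$. Its attributes can be bought only in the order $1,\dots,K$, at costs $c_{n,k}\ge0$. Selection carries no further charge. Except in Example 1, we assume the following.

- **A1.** The $X_{n,k}$ are independent and have log-concave densities.
- **A2.** All options have the same expected value, and each unfilled position yields that value as its status quo reward.

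Assumption A1 covers normal attributes and the uniform and exponential attributes used by Lim et al. (2006). Distributions and costs may vary with $n$ and $k$. After subtracting means, we take $E X_{n,k}=0$ and a status quo reward of zero.

Policies may be randomized. A policy's *gain* $\Gamma$ is the expected total value of the options it selects, and its *spending* $B$ is its expected total inspection cost. The SMOSP payoff is $\Gamma-B$. This payoff can be a small difference between two large quantities, so we compare gains subject to no increase in spending.

An *$r$-round policy* buys each option's attributes in at most $r$ batches of consecutive attributes, paying for a whole batch before seeing any of it. The policy is *static* if the batches for an option are fixed, possibly at random, before that option is examined. Otherwise their lengths may depend on earlier observations.

Let $\Phi(r,N)$ be the supremum of the numbers $\phi$ with the following property. In every instance with $N$ options, for every policy with gain $\Gamma>0$ and spending $B$, some $r$-round policy has gain at least $\phi\Gamma$ and spending at most $B$.

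### 2.2. Guarantees for Few-Round Policies

Define
$$F(\kappa)=\kappa\ln\left(2-e^{-1/\kappa}\right),\qquad \kappa>0 .$$
This function increases continuously from 0 to 1, and $F(\kappa)=1-1/\kappa+O(\kappa^{-2})$ as $\kappa\to\infty$.

**Table 1** Limiting Fraction of the Gain Retained with $\kappa\ln\ln N$ Rounds.

| $\kappa$ | 0.5 | 1 | 2 | 4 | 9 | 19 |
|---|---|---|---|---|---|---|
| $F(\kappa)$ | 0.31 | 0.49 | 0.66 | 0.80 | 0.90 | 0.95 |

**Proposition 1.** *Under A1 and A2, if $r_N/\ln\ln N\to\kappa\in(0,\infty)$, then $\Phi(r_N,N)\to F(\kappa)$. More precisely, the following hold.*

*i) For $\kappa>0$ and $\varepsilon\in(0,1)$ there is a constant $C(\kappa,\varepsilon)$ such that, for $N\ge3$, every policy with gain $\Gamma>0$ can be replaced by a static policy with at most $\kappa\ln\ln N+C(\kappa,\varepsilon)$ rounds and gain at least $(F(\kappa)-\varepsilon)\Gamma$. The new policy buys each attribute of each option with no greater probability than the old one.*

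*ii) There are instances with $N$ identically distributed options and $H=1$, and numbers $G_N\to\infty$, such that some policy has gain $(1-o(1))G_N$ and spending at most 1, whereas every $r_N$-round policy, static or not, has payoff at most $(F(\kappa)+o(1))G_N$.*

*Proof.* Part (i) is proved in the Appendix and part (ii) in Section 4. Applying (i) with $\kappa'<\kappa$ and letting $\kappa'\uparrow\kappa$ and $\varepsilon\downarrow0$ gives $\liminf\Phi(r_N,N)\ge F(\kappa)$. By (ii), an $r_N$-round policy with spending at most 1 has gain at most $(F(\kappa)+o(1))G_N+1$, so $\limsup\Phi(r_N,N)\le F(\kappa)$. □

The constant in part (i) grows rapidly as $\varepsilon$ decreases. A second construction gives an explicit bound.

**Proposition 2.** *Assume A1 and A2, and let $\varepsilon\in(0,1)$. Every policy with gain $\Gamma>0$ can be replaced by a static policy with at most*
$$\frac5\varepsilon\,\ln\ln\frac{5eN}{\varepsilon}+\frac{75}{\varepsilon^2}$$
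*rounds and gain at least $(1-\varepsilon)\Gamma$ that buys each attribute of each option with no greater probability.*

*Proof.* See Appendix. □

In particular, applying Proposition 2 to an optimal policy reduces the SMOSP payoff by at most $\varepsilon$ times that policy's gain. Neither construction uses the costs. The next example shows that expectation-monotonicity cannot take the place of additivity.

**Example 1.** Let $N=2^K$ and $H=1$, and let the attributes be independent and uniform on $[0,1]$. An option is worth 1 if all its attributes exceed $1/2$, and 0 otherwise. This function is expectation-monotonic. Let attribute $k$ cost $c_k=2^{k-K}/K$. The policy that rejects an option at its first low attribute spends at most 2 and finds an option of value 1 with probability at least $1-1/e$.

Now take an $r$-round policy with spending at most 2. An option selected after fewer than $K/2$ inspections has conditional expected value at most $2^{-K/2}$. Any other selected option had a batch $i+1,\dots,k$ of length at least $K/(2r)$. When such a batch is bought, the conditional probability that the option has value 1 is at most $2^{i-K}\le Kc_k2^{-K/(2r)}$. Summing over purchases bounds the expected selected value by $2^{-K/2}+2K\,2^{-K/(2r)}$. This tends to zero if $r\le K/(4\log_2K)$. Retaining a fixed positive fraction of the gain therefore takes $\Omega(\ln N/\ln\ln N)$ rounds. □

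## 3. Special Case: A Single Option

We drop the index $n$ and call a policy for one option a *test*. A test buys the first $\tau$ attributes, where $\tau$ is a stopping time that may use a random seed, and then accepts the option on an event $A$. Write
$$p=\Pr[A],\qquad q_k=\Pr[\tau\ge k],\qquad \gamma_k=E[X_k1_A],\qquad \Gamma=\sum_k\gamma_k ,$$
with $q_{K+1}=0$. We assume $p>0$, put $\Lambda=\ln\ln(e/p)$, and fix $\eta\in(0,1/5]$. An attribute that is not bought is independent of the decision, so $\gamma_k=E[X_k1_A1_{\{\tau\ge k\}}]$.

We use two operations repeatedly.

- **Simulation.** The DM may feed a test an independent simulated value in place of an attribute. This makes that attribute's gain zero, and leaves the acceptance probability and the other gains unchanged.
- **Batching.** Given consecutive batches, she may buy a batch whenever the test would buy its first attribute, and then follow the test. Acceptance and gains are unchanged. Each attribute is now bought with the probability of the first one in its batch.

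In *fine batching*, a batch that starts at $k$ contains the subsequent attributes $k'$ with $q_{k'}\ge e^{-\eta}q_k$. Inspection probabilities then rise by a factor of at most $e^\eta$. A stretch of attributes whose $q_k$ lie within a factor $e^w$ of each other needs at most $1+w/\eta$ batches.

Call a test *regular* if every $\gamma_k$ is nonnegative and every nonzero $q_k$ exceeds $pe^{-2/\eta}$. We treat regular tests first. Let $\mathrm{KL}(Q\|P)$ denote relative entropy.

**Lemma 1.** *Let $S$ be a sum of attributes, let $P$ be their joint law, and let $Q$ be a law with bounded density with respect to $P$. Then*
$$-\ln P[S\ge E_QS]\le\frac{\mathrm{KL}(Q\|P)+\ln(1/\eta)}{1-\eta}.$$

*Proof.* Sums of independent variables with log-concave densities have log-concave densities and survival functions (Prékopa 1973). Hence $g(s)=-\ln P[S\ge s]$ is convex. Under $P$, the variable $g(S)$ is standard exponential, so $E_Pe^{(1-\eta)g(S)}=1/\eta$. The entropy inequality $E_QY\le \mathrm{KL}(Q\|P)+\ln E_Pe^Y$ gives $(1-\eta)E_Qg(S)\le\mathrm{KL}(Q\|P)+\ln(1/\eta)$. Finally, $g(E_QS)\le E_Qg(S)$ by Jensen's inequality. □

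**Lemma 2.** *For $\kappa>0$, every regular test can be replaced by a static test with at most $\kappa\Lambda+C_1(\kappa,\eta)$ rounds, acceptance probability $p$, inspection probabilities at most $e^\eta q_k$, and gain at least $(1-4\eta)F(\kappa)\Gamma$.*

*Proof.* Let $P_k$ be the law of $X_k$, and let $Q_k$ be its law given $A$. Define
$$d_k=\mathrm{KL}(Q_k\|P_k),\qquad D_k=\sum_{i\ge k}d_i,\qquad \ell_k=\ln(1+q_k/p).$$
The event $E_k=\{\tau\ge k\}\cup A$ is determined by the seed and $X_1,\dots,X_{k-1}$. It contains $A$ and has probability at most $q_k+p=pe^{\ell_k}$. The law of $(X_k,\dots,X_K)$ given $A$ therefore has density at most $e^{\ell_k}$ with respect to its unconditional law. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so
$$D_k\le\ell_k. \tag{1}$$

Choose $\lambda_0\ge1$, depending only on $\kappa$ and $\eta$, such that
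$$2(1+\kappa\ln a)\ln(1/\eta)\le\eta a-1\quad\text{for all }a\ge\lambda_0. \tag{2}$$
Put $R=e^{1/\kappa}/\eta$ and $\beta=1+(1-3\eta)(1-e^{-1/\kappa})$. Note that $1<\beta\le e^{1/\kappa}$. The new test is as follows.

**Hurdle Procedure**

**Step 0.** Choose $\lambda=\lambda_0R^i$, with $0\le i<\lceil1/\eta\rceil$, so that the attributes with $\lambda<\ell_k\le R\lambda$ have total gain at most $\eta\Gamma$. This is possible because these ranges are disjoint. Call those attributes *middle*, those with $\ell_k>R\lambda$ *early*, and those with $\ell_k\le\lambda$ *late*. Let $m$ be the number of early and middle attributes, and put $q^*=\Pr[E_{m+1}]\le pe^\lambda$.

**Step 1.** Draw $U$ uniformly from $[0,1)$. Put $a_j=e^{(j+U)/\kappa}$ for $j\in\mathbb Z$, and $W=\bigcup_j(a_j,\beta a_j]$. Let $t_k$ be the fraction of the interval $(D_{k+1},D_k]$ covered by $W$. If $d_k=0$, put $t_k=\kappa\ln\beta$.

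**Step 2.** Let $I_j$ consist of the early attributes with $a_j<\ell_k\le a_{j+1}$. For each nonempty $I_j$, define
$$S_j=\sum_{k\in I_j}X_k,\qquad s_j=\frac1p\sum_{k\in I_j}t_k\gamma_k,\qquad \sigma_j=\Pr[S_j\ge s_j].$$

**Step 3.** With probability $q^*/\prod_j\sigma_j$, admit the option, and otherwise reject it unseen. For an admitted option, buy the nonempty batches $I_j$ in decreasing order of $j$, and reject as soon as $S_j<s_j$.

**Step 4.** If all hurdles are passed, simulate the seed and the first $m$ attributes conditionally on $E_{m+1}$. Continue the original test from this simulated history, using the real late attributes and fine batching. If a late batch is needed, buy the middle attributes with the first one and ignore their values.

We first verify the inspection probabilities. Apply Lemma 1 to $S_j$ and the law $\bigotimes_{k\in I_j}(t_kQ_k+(1-t_k)P_k)$. Under this law $S_j$ has mean $s_j$. By convexity, its relative entropy is at most $\Delta_j=\sum_{k\in I_j}t_kd_k$. Thus
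$$-\ln\sigma_j\le\frac{\Delta_j+\ln(1/\eta)}{1-\eta}.$$
By (1), the disjoint intervals $(D_{k+1},D_k]$ belonging to batches $I_i$ with $i\le j$ all lie in $(0,a_{j+1}]$. Therefore
$$\sum_{i\le j}\Delta_i\le|W\cap(0,a_{j+1}]|=\frac{(\beta-1)a_j}{1-e^{-1/\kappa}}=(1-3\eta)a_j .$$
If $I_j$ is nonempty, then $a_j>\lambda/\eta\ge\lambda_0\ge1$. So at most $1+\kappa\ln a_j$ nonempty batches have index $i\le j$. An attribute $k\in I_j$ is bought with probability $q^*/\prod_{i\le j}\sigma_i$, and (2) gives
$$\frac{q^*}{\prod_{i\le j}\sigma_i}\le p\exp\{\lambda+(1-2\eta)a_j+2(1+\kappa\ln a_j)\ln(1/\eta)\}\le pe^{a_j-1}\le q_k .$$
The last inequality holds because $q_k=p(e^{\ell_k}-1)$ and $\ell_k>a_j\ge1$. This also shows that the admission probability in Step 3 is at most 1. If there are no early attributes, that probability is $q^*$.

Step 4 is reached with probability $q^*$. Hence the option is accepted with probability $q^*\Pr[A\mid E_{m+1}]=p$. A middle attribute $k$ is bought with probability $q_{m+1}\le q_k$, and a late one with probability at most $e^\eta q_k$.

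Next consider the gain. Late attributes keep their gains, and middle attributes contribute zero. An accepted option has $S_j\ge s_j$ for every $j$, so the early attributes contribute at least $\sum t_k\gamma_k$, summed over early $k$. Every positive number lies in $W$ with probability $\kappa\ln\beta$. By concavity of the logarithm,
$$E\,t_k=\kappa\ln\beta\ge(1-3\eta)F(\kappa).$$
Since $F(\kappa)\le1$, the expected gain is at least $(1-3\eta)F(\kappa)(1-\eta)\Gamma$.

Finally, a nonempty $I_j$ has $1<a_j<\ln(e/p)$, so there are at most $1+\kappa\Lambda$ early batches. The nonzero late $q_k$ lie between $pe^{-2/\eta}$ and $pe^\lambda$, so they need at most $1+(\lambda+2/\eta)/\eta$ batches. As $\lambda$ is bounded in terms of $\kappa$ and $\eta$, the lemma follows. □

The explicit bound uses a different transformation. It moves the accepted options slightly toward the population, which allows much earlier rejection.

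**Lemma 3.** *Every test can be replaced by one with acceptance probability $p$, gain $(1-\eta)\Gamma$, and inspection probabilities at most $\min\{q_k,\ q_k^{1-\eta}p^\eta\}$.*

*Proof.* See Appendix. □

**Lemma 4.** *Every regular test can be replaced by a static test with at most $\Lambda/\eta+3/\eta^2$ rounds, acceptance probability $p$, inspection probabilities at most $e^\eta q_k$, and gain $(1-\eta)\Gamma$.*

*Proof.* Batch the test of Lemma 3, letting a batch that starts at $k$ contain the subsequent $k'$ with $q_{k'}\ge e^{-\eta}\min\{q_k,q_k^{1-\eta}p^\eta\}$. Attributes with $q_k=0$ are never bought. Only the number of rounds remains to be checked.

Let $u$ and $u'$ be the values of $\ln(q_k/p)$ at the starts of consecutive batches. If $u\ge0$, then $1+u'<(1-\eta)(1+u)$. Since $1+u\le e^\Lambda$, at most $1+\Lambda/\eta$ batches have $u\ge0$. If $u<0$, then $u'<u-\eta$. By regularity, at most $1+2/\eta^2$ batches have $u<0$. □

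It remains to handle attributes that the test buys very rarely. Write $\Gamma^+=\max\{\Gamma,0\}$.

**Proposition 3.** *Every test can be replaced by a static test with acceptance probability at most $p$ and inspection probabilities at most $q_k$. The replacement can be chosen to have either*

*i) at most $\kappa\Lambda+C_2(\kappa,\eta)$ rounds and gain at least $(1-7\eta)F(\kappa)\Gamma^+$, for any given $\kappa>0$; or*

*ii) at most $\Lambda/\eta+3/\eta^2$ rounds and gain at least $(1-4\eta)\Gamma^+$.*

*Proof.* Replace each attribute with $\gamma_k<0$ by a simulated value. We may then assume that all $\gamma_k\ge0$.

Draw $V$ uniformly from $[0,1)$ and put $z_j=pe^{-(1+V+j)/\eta}$ for $j\ge0$. Then $\sum_jz_j\le p/(e^{1/\eta}-1)\le\eta p$. The *head* consists of the attributes with $q_k>z_0$, and *window $j$* consists of those with $z_{j+1}<q_k\le z_j$. All remaining attributes have $q_k=\gamma_k=0$. We form a weighted family of tests.

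For the head, follow the original test but simulate, without buying them, all attributes beyond the head. This test is regular. Replace it using Lemma 2 or Lemma 4, and give it weight 1.

For each nonempty window $j$, with first attribute $k_j$, simulate the seed and the earlier attributes conditionally on $\tau\ge k_j$. Continue on the real attributes of the window, and on simulated ones afterward. Use fine batching within the window, buying the earlier attributes with the first batch. This takes at most $1+1/\eta^2$ rounds. Give this test weight $q_{k_j}\le z_j$. Its weighted gain is the sum of the $\gamma_k$ in the window, and its weighted acceptance probability is at most $z_j$.

The family has total weight at most $1+\eta$ and total weighted acceptance probability at most $(1+\eta)p$. Attribute $k$ is bought with weighted probability at most $e^\eta q_k$ by the test for its own part. Later windows add at most $\sum_jz_j1_{\{z_j<q_k\}}$. Averaging over $V$,
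$$E\sum_jz_j1_{\{z_j<q_k\}}\le\eta\int_0^{q_k}z\,\frac{dz}{z}=\eta q_k .$$
Since $e^\eta+\eta\le1+3\eta$, we divide all weights by $1+3\eta$ and use them as probabilities, rejecting unseen with the remaining probability. The resulting test has the required acceptance and inspection probabilities. Its gain is at least $\Gamma$ times the factor in Lemma 2 or Lemma 4, divided by $1+3\eta$. □

## 4. Case Study: A Worst-Case Hiring Problem

This section proves Proposition 1(ii). A firm has one position to fill. Its early checks are cheap and have little influence on an applicant's value, while its later checks are expensive and more important. Every check is worth using as a severe filter.

Let $K$ be the largest integer with $Ke^{KM}\le N$, where $M=5\ln K$. Then $\ln K=(1+o(1))\ln\ln N$, and we put $G_N=\ln K$. For convenience, label the attributes in reverse, so that $j=K$ is inspected first and $j=1$ last. Let the $Z_j$ be independent, with density proportional to $e^{-z}$ on $[0,M]$, and set
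$$X_j=\frac{Z_j-EZ_j}{M(j+3)},\qquad c_j=\frac{e^{-jM}}{K}.$$
These densities are log-concave, and $0\le EZ_j\le1$.

First consider the policy that rejects an applicant as soon as some $Z_j<M-1$, and hires the first applicant who passes every check. Each check is passed with probability $\alpha\ge e^{-M}$. Someone is therefore hired with probability at least $1-e^{-K}$. The expected number of applicants examined is at most $\alpha^{-K}$, so spending is at most $\sum_jc_j\alpha^{-j}\le1$. The hired applicant's value lies between $(1-2/M)\sum_j1/(j+3)$ and $\sum_j1/(j+3)$. The gain is thus $(1-o(1))\ln K$.

Now consider any $r$-round policy with spending $B$. Call an applicant *exceptional* if, for some batch bought for that applicant with lowest label $b$, and some label $t$ in that batch,
$$\sum_{j\le t}Z_j>(b+1)M+t\ln(2M).$$
When the batch is bought, $Z_1,\dots,Z_t$ are independent of everything observed so far. Also, $Ee^{Z_j}\le2M$. By Markov's inequality and a union bound over $t$, this purchase makes the applicant exceptional with conditional probability at most $Ke^{-(b+1)M}=K^{-3}c_b$. The batch costs at least $c_b$. Hence the probability that any applicant is exceptional is at most $K^{-3}B$, and such applicants contribute at most $B/K^2$ to the gain.

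Uninspected attributes contribute zero in expectation. It therefore suffices to bound the sum of the inspected $X_j$ for a hired applicant who is not exceptional. Put $\widetilde Z_j=Z_j$ if attribute $j$ was inspected, and $\widetilde Z_j=0$ otherwise. Let $y_j=(\widetilde Z_j-\ln(2M))/M\le1$. The sum in question is at most
$$\sum_j\frac{y_j}{j+3}+\frac{\ln(2M)}{M}\sum_j\frac1{j+3}=\sum_j\frac{y_j}{j+3}+o(\ln K). \tag{3}$$

Let $b(t)$ be the lowest label in the batch containing $t$, with $b(t)=-1$ if $t$ was not inspected. This function is nondecreasing, and $\sum_{j\le t}y_j\le b(t)+1$ for every $t$. Define
$$Y_0=0,\qquad Y_t=\min\{Y_{t-1}+1,\ b(t)+1\}.$$
By induction, $Y_t\ge\sum_{j\le t}y_j$, and the increments $\bar y_t=Y_t-Y_{t-1}$ lie in $[0,1]$. They vanish on uninspected labels. Since the weights $1/(j+3)$ decrease, summation by parts gives $\sum_jy_j/(j+3)\le\sum_j\bar y_j/(j+3)$.

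Number the batches $i=1,\dots,s$, with $s\le r$, starting from the lowest labels. Let $b_i$ be the lowest label of batch $i$. Let $L_i=1+Y_t$, where $t$ is its highest label, and put $L_0=1$. Then $L_i\le b_i+2$. Because $0\le\bar y_j\le1$, batch $i$ contributes at most
$$\int_{b_i+2}^{\,b_i+2+L_i-L_{i-1}}\frac{dx}{x}=\ln\left(1+\frac{L_i-L_{i-1}}{b_i+2}\right)\le\ln\left(2-\frac{L_{i-1}}{L_i}\right).$$
The numbers $\ln(L_i/L_{i-1})$ are nonnegative and sum to at most $\ln(K+1)$. The function $u\mapsto\ln(2-e^{-u})$ is increasing, concave, and zero at zero. Hence
$$\sum_j\frac{\bar y_j}{j+3}\le r\ln\left(2-e^{-\ln(K+1)/r}\right)=\ln(K+1)\,F\!\left(\frac r{\ln(K+1)}\right).$$
Together with (3), this shows that every $r_N$-round policy has
$$\Gamma\le(F(\kappa)+o(1))\ln K+B/K^2,$$
where the error term does not depend on the policy. Subtracting $B$ proves Proposition 1(ii). □

## 5. Concluding Remarks

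Under A1 and A2, the number of decision points needed to retain a given fraction of the gain is bounded in terms of the size of the pool alone. In the worst case, retaining a fraction $\phi\in(0,1)$ takes $(F^{-1}(\phi)+o(1))\ln\ln N$ rounds. Letting batch lengths depend on observations does not change this limit. The convergence is slow, so Table 1 should not be read as a numerical prescription for pools of ordinary size.

Several questions remain open. Both constructions use log-concavity, and we do not know whether the same limit holds for arbitrary independent attributes. We also do not know the best order of the term $\varepsilon^{-2}$ in Proposition 2. Finally, Example 1 suggests looking for the expectation-monotonic value functions, beyond sums, for which doubly logarithmically many rounds suffice.

## Appendix. Proofs Regarding Few-Round Policies

We prove a one-dimensional transport inequality, then Lemma 3, and then pass from one option to the whole search.

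**Lemma 5.** *Let $P$ have a log-concave density $\rho$ and mean zero, and let $\zeta$ be a probability density with respect to $P$. There is a strictly increasing map $\psi$, defined on an interval carrying $\zeta P$, such that the image of the measure $\zeta^\eta P$ under $\psi$ is at most $P$, and*
$$\int\psi\,\zeta\,dP=(1-\eta)\int x\,\zeta(x)\,dP(x).$$

*Proof.* Let $\Psi$ and $\Psi_\zeta$ be the distribution functions of $P$ and $\zeta P$. On the interval where $0<\Psi_\zeta<1$, put $T=\Psi^{-1}\circ\Psi_\zeta$ and $\psi(x)=(1-\eta)x+\eta T(x)$. The map $T$ sends $\zeta P$ to $P$, which gives the identity.

Since $\rho$ is positive and continuous in the interior of its support, $T$ is locally absolutely continuous, with $T'=\zeta\rho/\rho(T)$ almost everywhere. Log-concavity and the arithmetic-geometric mean inequality give
$$\rho(\psi)\,\psi'\ge\rho^{1-\eta}\rho(T)^\eta\,(T')^\eta=\zeta^\eta\rho .$$
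By change of variables, $P(J)\ge\int_{\psi^{-1}(J)}\zeta^\eta\,dP$ for every Borel set $J$. □

**Proof of Lemma 3.** Let $\pi_k$ be the conditional probability of $A$ given the seed and $X_1,\dots,X_k$. The new test maintains a simulated history of the old one. We arrange that the joint law of survival through step $k$ and this history has density $\pi_k^\eta$ with respect to the old law of histories, on $\{\tau\ge k\}$.

To begin, draw the seed and survive with probability $\pi_0^\eta$. Suppose the old test would next buy attribute $k$ on the current simulated history. Apply Lemma 5 to $P_k$ and $\zeta(x)=\pi_k(\dots,x)/\pi_{k-1}$. The image of $\zeta^\eta P_k$ under $\psi$ has a density $w\le1$ with respect to $P_k$. Buy the real attribute and observe its value $y$. With probability $w(y)$, survive and append $\psi^{-1}(y)$ to the simulated history. Otherwise reject. The joint law of survival and the appended value is $\zeta^\eta P_k$, which maintains the stated density.

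When the old test stops, $\pi_\tau=1_A$. The new test then accepts if it has survived. Accepted simulated histories therefore have exactly the same measure as accepted histories of the old test. In particular, the acceptance probability is $p$.

If attribute $k$ was bought for an accepted option, its real value is $\psi$ of its simulated value. Conditioning on the preceding history and using the identity in Lemma 5 shows that its gain is $(1-\eta)\gamma_k$. The probability of buying it is $E[1_{\{\tau\ge k\}}\pi_{k-1}^\eta]$. This is at most $q_k$, and by Hölder's inequality it is also at most $q_k^{1-\eta}p^\eta$. □

**Proof of Propositions 1(i) and 2.** Fix a policy, and regard termination as rejecting all remaining options unseen. Let $\omega_{n,h}$ be the probability that it reaches option $n$ with $h<H$ selections. Given this event, the past is independent of option $n$ and can serve as a random seed. The treatment of option $n$ is thus a test, with acceptance probability $p_{n,h}$ and gain $\Gamma_{n,h}$. The total gain is $\Gamma=\sum_{n,h}\omega_{n,h}\Gamma_{n,h}$, and the $\omega_{n,h}$ are determined recursively by the $p_{n,h}$.

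Put $\delta=\eta/N$. Modify each test so that it accepts unseen with probability $\delta$ and otherwise runs as before. Its gain becomes $(1-\delta)\Gamma_{n,h}$, and its acceptance probability becomes $\delta+(1-\delta)p_{n,h}\ge\delta$. Apply Proposition 3 to the modified test, for which $\Lambda\le\ln\ln(eN/\eta)$.

The new policy keeps a counter $h$, initially zero, and applies the replacement test for $(n,h)$ to option $n$. It then does one of three things:

- it terminates, with probability $\delta$;
- it increases the counter by one, with probability $(1-\delta)p_{n,h}$;
- it leaves the counter unchanged, with probability $(1-\delta)(1-p_{n,h})$.

The replacement test rejects with probability at least $(1-\delta)(1-p_{n,h})$. We can therefore arrange that the third outcome occurs only after a rejection. The search also ends when the counter reaches $H$. At most $H$ options are selected, and by A2 unfilled positions contribute zero.

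The new policy reaches $(n,h)$ with probability $(1-\delta)^{n-1}\omega_{n,h}$. Hence no attribute is bought with greater probability than before. Since $(1-\delta)^N\ge1-\eta$, the gain is at least $(1-8\eta)F(\kappa)\Gamma$ in case (i) of Proposition 3, provided $\eta\le1/8$. In case (ii) it is at least $(1-5\eta)\Gamma$.

Taking $\eta=\varepsilon/8$ in case (i) proves Proposition 1(i), because $\ln\ln(eN/\eta)-\ln\ln N$ is bounded in terms of $\eta$ for $N\ge3$. Taking $\eta=\varepsilon/5$ in case (ii) proves Proposition 2. □

## References

Bartroff, J. 2007. Asymptotically optimal multistage tests of simple hypotheses. *Ann. Statist.* **35** 2075–2105.

Bearden, J. N., T. Connolly. 2007. Multi-attribute sequential search. *Organ. Behav. Human Decision Processes* **103** 147–158.

Chawla, S., D. Christou, A. Harlev, Z. Scully. 2024. Combinatorial selection with costly information. arXiv:2412.03860.

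Cochran, W. G. 1951. Improvement by means of selection. *Proc. Second Berkeley Sympos. Math. Statist. Probab.* 449–470.

Cronbach, L. J., G. C. Gleser. 1965. *Psychological Tests and Personnel Decisions*, 2nd ed. University of Illinois Press, Urbana, IL.

Donsker, M. D., S. R. S. Varadhan. 1975. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28** 1–47.

Dughmi, S., Y. H. Kalayci, V. Livanos, A. Prasad. 2026. Batched Pandora's box. arXiv:2609.04059.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **32** 130–136.

Klabjan, D., W. Olszewski, A. Wolinsky. 2014. Attributes. *Games Econom. Behav.* **88** 190–206.

Knothe, H. 1957. Contributions to the theory of convex bodies. *Michigan Math. J.* **4** 39–52.

Lim, C., J. N. Bearden, J. C. Smith. 2006. Sequential search with multiattribute options. *Decision Anal.* **3** 3–15.

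Lippman, S. A., K. F. McCardle. 1991. Uncertain search: A model of search among technologies of uncertain values. *Management Sci.* **37** 1474–1490.

Lorden, G. 1983. Asymptotic efficiency of three-stage hypothesis tests. *Ann. Statist.* **11** 129–140.

MacQueen, J. B. 1964. Optimal policies for a class of search and evaluation problems. *Management Sci.* **10** 746–759.

McCann, R. J. 1997. A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

Perchet, V., P. Rigollet, S. Chassang, E. Snowberg. 2016. Batched bandit problems. *Ann. Statist.* **44** 660–681.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.
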